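\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\X}{{\mathbb X}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\G}{{\mathbb G}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{\textbf{On the Bootstrap for\\ Landscapes of Dependent Persistence Diagrams}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Persistence diagrams that are computed from a time series are not
independent. We prove that their average landscape satisfies a functional
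central limit theorem, uniformly over all levels, as soon as the diagrams are
stationary and bounded and their strong mixing coefficients are summable. Under
the same condition, the block bootstrap gives asymptotically exact confidence
bands. We also treat unbounded diagrams, and we show that no weaker condition on
the mixing rate and the tails is sufficient. The proof applies to every class of
functions with polynomial bracketing numbers under all probability measures. In
particular, it gives Donsker's theorem for the empirical distribution function
under summable strong mixing.
\end{abstract}

\section*{Introduction}
A persistence diagram $\cP$ lists the scales at which the homological features
of a data set appear and disappear. Its landscape $\cL(k,t)$ encodes this list
as a sequence of real functions of $t$, one for each level $k=1,2,\dots$.
Landscapes can be averaged. Given diagrams $\cP_1,\dots,\cP_n$ with a common
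distribution, we estimate the mean landscape $\mu$ by the average
$\overline{\cL}_n$, and we would like a confidence band around this estimate.

Chazal, Fasy, Lecci, Rinaldo, Singh and Wasserman \cite{source} constructed such
a band for one level of the landscape, when the diagrams are bounded and
independent. They showed that $\G_n=\sqrt n(\overline{\cL}_n-\mu)$ converges to a
Gaussian process and that the bootstrap estimates its law. In many applications,
however, the diagrams come from sliding windows over a time series \cite{gidea},
or from snapshots of an evolving field. How much dependence can the theorem
tolerate?

We answer this question exactly, in terms of the strong mixing coefficients
$\alpha(j)$ of a stationary sequence of diagrams. For diagrams bounded by $T$, the
condition~is
\begin{equation}\label{eq:summable}
\sum_{j}\alpha(j)<\infty .
\end{equation}
Under \eqref{eq:summable}, $\G_n$ converges to a Gaussian process in the supremum
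norm over all $k$ and $t$. The block bootstrap then gives a band with
asymptotically exact coverage whenever the limit is not zero, for every block
length $\ell$ with $\ell\to\infty$ and $\ell/n\to0$. For every rate that is not
summable, weak convergence can fail. With no condition on the coefficients, we
also prove the finite sample bound
\begin{equation}\label{eq:riskintro}
\E\sup_{k,t}|\overline{\cL}_n(k,t)-\mu(k,t)|^2\le \frac{CT^2}{n}\sum_{j=0}^{n-1}\alpha(j),
\end{equation}
which is sharp up to the constant for every mixing rate. For unbounded diagrams
all of this remains true, with \eqref{eq:summable} replaced by the condition of
Doukhan, Massart and Rio \cite{dmr94}. Thus the entire landscape requires no more
than the central limit theorem for a single real variable does.

The main difficulty is uniformity in $k$. If $\cP$ consists of $N$ copies of one
point, then $\cL(k,t)$ is proportional to $I(N\ge k)$, so the problem contains
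that of an empirical distribution function. Even in that classical case, the best
theorem we know of assumes $\alpha(j)=O(j^{-a})$ for some $a>1$ \cite{riobook}. We
reach \eqref{eq:summable} by chaining with nonnegative increments only. A centered
sum of nonnegative terms with small mean can rise quickly, but it needs a long
time to fall, and during that time the sequence mixes.

Section~\ref{sec:background} contains the definitions and the earlier results. In
Section~\ref{sec:main} we prove a general theorem on empirical processes
(Theorem~\ref{th:general}), apply it to landscapes (Theorems~\ref{th:weak}
and~\ref{th:band}), and show that the condition is optimal
(Theorem~\ref{th:optimal}). We end with some open questions.

\section{Background}\label{sec:background}
We first recall landscapes, then the facts about mixing that we use, and finally
the block bootstrap. The letters $C$ and $c$ denote positive universal constants,
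whose values may change from line to line.

\subsection{Diagrams and Their Landscapes}\label{ss:landscapes}
We regard a persistence diagram $\cP$ as a countable multiset of real pairs
$p=(b,d)$ with $d<b$; the diagonal is omitted. The \emph{radius} $F(\cP)$ is the
supremum of $\max(|b|,|d|)$ over the points of $\cP$, and is $0$ for the empty
diagram. We assume that it is finite. The $T$-bounded diagrams of \cite{source}
have radius at most $T$. Let $\Lambda_p(t)=\max\{0,\min(t-d,b-t)\}$. The
\emph{landscape} of Bubenik \cite{bubenik} is
\[
\cL_\cP(k,t)=\sup\{y>0:\ \Lambda_p(t)\ge y\text{ for at least $k$ points }p\in\cP\},
\qquad (k,t)\in\Z^+\times\R,
\]
where $\sup\emptyset=0$. It is nonincreasing in $k$ and $1$-Lipschitz in $t$. It
takes values in $[0,F(\cP)]$, and it vanishes when $|t|\ge F(\cP)$. The space of
diagrams carries any $\sigma$-field for which $F$ and the functions
$f_{k,t}(\cP)=\cL_\cP(k,t)$ are measurable.

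For identically distributed diagrams $\cP_i$, write $\cL_i=\cL_{\cP_i}$,
$\mu=\E\cL_1$ and $\overline{\cL}_n=n^{-1}\sum_{i\le n}\cL_i$. The following is the
result that we strengthen.

\begin{theorem}[Chazal et al.\ \cite{source}]\label{th:source}
If the $\cP_i$ are independent and $T$-bounded, then
$\sqrt n(\overline{\cL}_n(1,\cdot)-\mu(1,\cdot))$ converges in distribution in
$\ell^\infty([0,T])$ to a Gaussian process, and Efron's bootstrap gives an
asymptotically valid confidence band for $\mu(1,\cdot)$.
\end{theorem}

Rates of convergence and bands of variable width were obtained in
\cite{silhouettes}. Other functional summaries were treated in \cite{berry}, and
multiparameter landscapes in \cite{multi}. These papers, like the central limit
theorem in $L^p$ of \cite{bubenik}, assume independent diagrams.

\subsection{Strong Mixing}\label{ss:mixing}
Let $(X_i)_{i\in\Z}$ be a strictly stationary sequence in a measurable space $\X$,
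with marginal law $P$. Let $\mathcal A_j=\sigma(X_i:i\le j)$ and
$\mathcal B_j=\sigma(X_i:i\ge j)$. The \emph{strong mixing coefficients} are
$\alpha(0)=1$ and
\[
\alpha(j)=\sup\{|\Prob(E\cap E')-\Prob(E)\Prob(E')|:\ E\in\mathcal A_0,\ E'\in\mathcal B_j\},
\qquad j\ge1 .
\]
For a real random variable $U$, let
$\tau_U(u)=\inf\{x\ge0:\Prob(|U|>x)\le u\}$. We write $Ph=\int h\,dP$. Fix a
measurable $F\colon\X\to[0,\infty)$ with $0<PF^2<\infty$, put $\tau=\tau_{F(X_0)}$, and
define
\[
\gamma_j=\int_0^{\alpha(j)}\tau(u)^2\,du,\qquad
A_n=\sum_{0\le j<n}\gamma_j\qquad(1\le n\le\infty).
\]
Since $\tau$ is nonincreasing and $\gamma_0=PF^2$, we have
\begin{equation}\label{eq:alphagamma}
(PF)^2\alpha(j)\le (PF^2)\,\alpha(j)\le\gamma_j .
\end{equation}
Our condition is $A_\infty<\infty$. For bounded $F$ it is equivalent to
\eqref{eq:summable}, and for independent variables it reduces to $PF^2<\infty$.

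For a finite set $B\subset\Z$, let
\[
S_Bh=\sum_{i\in B}\bigl(h(X_i)-Ph\bigr),\qquad \G_nh=n^{-1/2}S_{\{1,\dots,n\}}h .
\]
We need three known results.

\begin{theorem}[Covariance Inequality, Rio \cite{rio93}]\label{th:rio}
Let $j\ge1$. If $U$ is $\mathcal A_0$-measurable, $V$ is $\mathcal B_j$-measurable, and
both are square integrable, then
$|\Cov(U,V)|\le4\int_0^{\alpha(j)}\tau_U(u)\tau_V(u)\,du$.
\end{theorem}

\begin{theorem}[Doukhan, Massart and Rio \cite{dmr94}]\label{th:dmr}
Suppose that $A_\infty<\infty$, and that $h_1,\dots,h_r$ are measurable and bounded in
absolute value by a multiple of $F$. Then the series
$\kappa(h_a,h_{a'})=\sum_{j\in\Z}\Cov(h_a(X_0),h_{a'}(X_j))$ converge absolutely. The
vector $(\G_nh_a)_{a\le r}$ converges in distribution, and with its second moments,
to a centered Gaussian vector with covariance $\kappa$.
\end{theorem}

\begin{theorem}[Grothendieck's Theorem]\label{th:groth}
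Let $\mathcal A,\mathcal B$ be sub-$\sigma$-fields and let $G,H$ be square integrable.
Suppose that $|\Cov(gG,hH)|\le M\|g\|_\infty\|h\|_\infty$ for all
$g\in L^\infty(\mathcal A)$ and $h\in L^\infty(\mathcal B)$. Then there are probability
measures $\nu$ on $\mathcal A$ and $\nu'$ on $\mathcal B$, absolutely continuous with
respect to $\Prob$, such that for all such $g$ and $h$,
\[
|\Cov(gG,hH)|\le 2M\,\|g\|_{L^2(\nu)}\|h\|_{L^2(\nu')} .
\]
\end{theorem}

The usual statement, for bilinear forms on spaces $C(K)$ \cite[Section~2]{pisier},
gives this with finitely additive $\nu,\nu'$, because Grothendieck's constant is
less than $2$. To make them countably additive, recall that their purely finitely
additive parts vanish on sets $E_m\in\mathcal A$ and $E_m'\in\mathcal B$ whose
probabilities tend to one \cite{yosida}. Apply the inequality to $gI_{E_m}$ and
$hI_{E_m'}$, and let $m\to\infty$. Only the countably additive parts remain, and we
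add multiples of $\Prob$ to them to restore total mass one.

Take $G=H=1$, sum over coordinates, and use the Cauchy--Schwarz inequality. This
gives an inequality of Dehling and Philipp \cite{dehling}: if the random vectors
$U,V\in\R^N$ are $\mathcal A_0$- and $\mathcal B_j$-measurable and their Euclidean norms
are at most $\sqrt K$, then, whatever the dimension $N$,
\begin{equation}\label{eq:hilbert}
\E\langle U,V\rangle\le\langle\E U,\E V\rangle+8K\alpha(j).
\end{equation}

\subsection{The Block Bootstrap Empirical Process}\label{ss:block}
Resampling single observations destroys their dependence, so one resamples blocks
instead \cite{kunsch}. We use the circular scheme of Politis and Romano
\cite{politis}. Fix a block length $1\le\ell\le n$, and let
$L=\lfloor n/\ell\rfloor$ and $n'=L\ell$. For $1\le s\le n$, let
$I_s=\{s,\dots,s+\ell-1\}$, reduced modulo $n$ to a subset of $\{1,\dots,n\}$.
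\begin{enumerate}
\item Draw $s_1,\dots,s_L$ uniformly from $\{1,\dots,n\}$, independently of each
other and of the data.
\item Let $w_i$ be the number of the blocks $I_{s_1},\dots,I_{s_L}$ that contain $i$.
\item Set
$\G_n^*h=\sqrt{n'}\bigl(\frac1{n'}\sum_{i\le n}w_ih(X_i)-\frac1n\sum_{i\le n}h(X_i)\bigr)$.
\end{enumerate}
For $\ell=1$ this is Efron's bootstrap. We call $\ell=\ell_n$ \emph{admissible} if
$\ell/n\to0$, and either $\ell\to\infty$ or the $X_i$ are independent. If $\G_n$
converges in distribution to $\G$ in $\ell^\infty(\cF)$, we call the bootstrap
\emph{consistent} when
\begin{equation}\label{eq:BL}
\sup_H\bigl|\E[H(\G_n^*)\mid X]-\E H(\G)\bigr|\longrightarrow0
\quad\text{in outer probability}.
\end{equation}
Here $X$ denotes the data, and $H$ ranges over the $1$-Lipschitz functions from
$\ell^\infty(\cF)$ to $[-1,1]$.

Several earlier theorems bear on dependent landscapes. A single level of a
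$T$-bounded landscape is bounded in the Sobolev space $H^1[0,T]$. Its weak
convergence under \eqref{eq:summable} can therefore be deduced from the Hilbert
space theorem of Merlev\`ede, Peligrad and Utev \cite{mpu}; see also \cite{kutta} for
rates for mixing functional data. This argument does not cover all levels at once.

For the empirical distribution function under strong mixing, Rio
\cite[Chapter~7]{riobook}, improving on \cite{shaoyu} and earlier work, proved weak
convergence when $\alpha(j)=O(j^{-a})$ with $a>1$. He also proved the analogue of
\eqref{eq:riskintro} with an extra factor $\log^2n$. (His arguments need only weaker
versions of the coefficients.) These are the results closest to ours. For general
classes, the bracketing theorem of Andrews and Pollard \cite{andrews} requires a
polynomial mixing rate whose exponent grows with the size of the class. Sharp
conditions are known under absolute regularity \cite{dmr95,rio98}, a stronger kind
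of mixing that allows blocks to be replaced by independent copies. Block bootstrap
theorems for strongly mixing empirical processes, with faster mixing and
restrictions on the block length, are in \cite{buhlmann,peligrad}.

\section{The Bootstrap under Strong Mixing}\label{sec:main}
We work in the general setting of Section~\ref{ss:mixing} until
Section~\ref{ss:apply}, where we return to landscapes. We use the convention
$0/0=0$.

\subsection{Maximal Inequalities}\label{ss:maximal}
Under our condition, the variance of $S_Bh$ need not be bounded by a multiple of
$|B|Ph^2$. We first replace $P$ by a measure that does control these variances.
Under absolute regularity, such a measure was found by Viennet \cite{viennet} and
used by Rio \cite{rio98}. Here it comes from Grothendieck's theorem. The passage to
the maximum follows Rio's adaptation of an argument of Garsia
\cite[Chapter~3]{riobook}.

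\begin{lemma}[Dominating Measure]\label{lem:measure}
Let $1\le n\le\infty$, with $A_n<\infty$. There is a probability measure $Q$ on $\X$
such that, for every measurable $h$ with $0\le h\le F$ and every finite set
$B\subset[1,n]$ of integers,
\[
Ph\le2(PF)\,Q(h/F),\qquad
\E\max_m\,(S_{B\cap[1,m]}h)^2\le CA_n|B|\,Q(h/F).
\]
\end{lemma}

\begin{proof}
Define probability measures by $dP'=F\,dP/PF$ and $dQ_0=F^2dP/PF^2$. Let
$1\le j<n$, $G=F(X_0)+PF$ and $H=F(X_j)$. By Theorem~\ref{th:rio}, the hypothesis
of Theorem~\ref{th:groth} holds for $\mathcal A_0$ and $\mathcal B_j$ with
\[
M=4\int_0^{\alpha(j)}(\tau+PF)\tau\le4\gamma_j+4PF\sqrt{\alpha(j)\gamma_j}\le8\gamma_j,
\]
where we used \eqref{eq:alphagamma}. Let $\nu,\nu'$ be the resulting measures. Let
$Q_j$ be the average of the law of $X_0$ under $\nu$ and the law of $X_j$ under
$\nu'$. Set
\[
Q=\frac12P'+\frac1{2A_n}\sum_{0\le j<n}\gamma_jQ_j .
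\]
Write $\phi=h/F\in[0,1]$ and $\xi_i=h(X_i)-Ph$. The first assertion follows from
$Ph=(PF)P'\phi$.

Let $D$ be $\mathcal A_0$-measurable with $|D|\le|\xi_0|$. Then $g=D/G$ satisfies
$|g|\le1$, so $g^2\le|g|\le\phi(X_0)+P'\phi$. For $1\le j<n$, this gives
\begin{equation}\label{eq:cov}
|\E D\xi_j|=|\Cov(gG,\phi(X_j)H)|
\le8\gamma_j\Bigl(\int g^2d\nu+\int\phi(X_j)^2d\nu'\Bigr)
\le16\gamma_j(Q_j\phi+P'\phi).
\end{equation}
The sum of the right side over $j$ is at most $32A_nQ\phi$. Also,
$\E\xi_0^2\le Ph^2\le\gamma_0Q_0\phi\le2A_nQ\phi$. Taking $D=\xi_0$ and using
stationarity, we get $\E(S_Bh)^2\le CA_n|B|Q\phi$.

Now let $s_i=S_{B\cap[1,i]}h$, $M_i=\max(0,s_1,\dots,s_i)$ and $D_i=M_i-M_{i-1}$. Then
$D_i$ is $\mathcal A_i$-measurable, $0\le D_i\le|\xi_i|$, and $D_i=0$ for $i\notin B$.
Since $M_i=s_i$ whenever $D_i>0$, we have $M_i^2-M_{i-1}^2\le2s_iD_i$. Summing, with
$M_*=\max_iM_i$,
\[
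M_*^2\le2M_*S_Bh-2\sum_{i<i'}D_i\xi_{i'},
\qquad\text{so that}\qquad
M_*^2\le4(S_Bh)^2-4\sum_{i<i'}D_i\xi_{i'},
\]
where $i,i'$ range over $B$. By \eqref{eq:cov} and stationarity,
$\E M_*^2\le CA_n|B|Q\phi$. The same argument applies to $-\xi_i$.
\end{proof}

Define the \emph{drop} of $h$ on $B$ by
\[
R_B(h)=\max_I\,(-S_{B\cap I}h),
\]
where $I$ ranges over all intervals, including the empty one. The next lemma is the
main step of the paper. It bounds the largest of $N$ drops at a cost smaller than
any power of $N$. The proof starts from the first passage argument of
Hoffmann-J{\o}rgensen \cite{hj}. We apply it to all $N$ functions together, so that
by \eqref{eq:hilbert} the mixing error is proportional only to the number of
functions that have already dropped.

\begin{lemma}[Largest Drop]\label{lem:drop}
Let $n$, $Q$ and $B$ be as in Lemma~\ref{lem:measure}, and let $0<\eps\le1$. If
$h_1,\dots,h_N$ are measurable, $0\le h_a\le F$ and $Q(h_a/F)\le\eps$, then
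\[
\E\max_{a\le N}R_B(h_a)^2\le CA_n|B|\,\eps\,\exp\bigl(4\sqrt{\log 2N}\bigr).
\]
\end{lemma}

\begin{proof}
We may assume $m=|B|\ge1$. Put $v=A_nm\eps$ and $\eta=2\eps PF$. Give the elements of
$B$ the positions $1,\dots,m$ in increasing order. For an interval $I$ of positions,
let $R_a(I)$ be the drop of $h_a$ on the corresponding part of $B$; positions beyond
$m$ are ignored. Write $R_a=R_B(h_a)$. The quantity $R_a(I)$ increases with $I$ and
is subadditive over adjacent intervals. Because $h_a\ge0$ and $Ph_a\le\eta$,
\begin{equation}\label{eq:slow}
R_a(I)\le\eta|I| .
\end{equation}
For $\lambda>0$, let $g=\lfloor\lambda/(2\eta)\rfloor$, and define
\[
Z(\lambda)=\#\{a:R_a\ge\lambda\},\qquad p(\lambda)=\max_a\Prob(R_a\ge\lambda),
\]
\[
e(\lambda)=\begin{cases}1&\text{if }g=0,\\ 8m\alpha(g)/g&\text{if }1\le g<m,\\ 0&\text{if }g\ge m.\end{cases}
\]

\emph{Step 1.} We claim that, for all $K>0$ and $\lambda>0$,
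\begin{equation}\label{eq:thin}
\E\bigl[Z(3\lambda)\,I(Z(\lambda)\le K)\bigr]\le p(\lambda)\,\E\min(Z(\lambda),K)+Ke(\lambda).
\end{equation}
This is clear if $g=0$, so let $g\ge1$. For integers $u\ge0$, consider the random
sets
\[
E_u=\{a:R_a((0,ug])\ge\lambda\},\qquad E_u'=\{a:R_a(((u+1)g,m])\ge\lambda\}.
\]
For $u\ge1$ with $(u+1)g<m$, define $U_u,V_u\in\{0,1\}^N$ as follows. The vector $U_u$
is the indicator of $E_u\setminus E_{u-1}$ if $|E_u|\le K$, and is zero otherwise. The
vector $V_u$ is the indicator of $E_u'$ if $|E_u'|\le K$, and is zero otherwise.

Suppose that $R_a\ge3\lambda$, and let $u$ be the first index with $a\in E_u$. The drop
on $(0,(u-1)g]$ is less than $\lambda$. By \eqref{eq:slow}, the drop on the next $2g$
positions is at most $\lambda$. Subadditivity then forces $a\in E_u'$, and in
particular $(u+1)g<m$. If $Z(\lambda)\le K$, all the sets $E_u$ and $E_u'$ have at most
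$K$ elements. Hence
\[
Z(3\lambda)\,I(Z(\lambda)\le K)\le\sum_u\langle U_u,V_u\rangle .
\]
The vectors $U_u$ and $V_u$ have Euclidean norm at most $\sqrt K$, and they depend on
a past and a future that are at least $g$ time steps apart. The coordinates of
$\E V_u$ are at most $p(\lambda)$. So \eqref{eq:hilbert} gives
\[
\E\langle U_u,V_u\rangle\le p(\lambda)\,\E\|U_u\|_1+8K\alpha(g).
\]
Since the sets $E_u$ increase, $\sum_u\|U_u\|_1\le\min(Z(\lambda),K)$. There are at
most $m/g$ values of $u$, and none if $g\ge m$. This proves \eqref{eq:thin}.

\emph{Step 2.} We show that
\begin{equation}\label{eq:integral}
\int_0^\infty\lambda\,\bigl(p(\lambda)+e(\lambda)\bigr)\,d\lambda\le Cv .
\end{equation}
Integrate over the intervals on which $g$ is constant. By \eqref{eq:alphagamma} and
$m\le n$,
\[
\int_0^\infty\lambda e(\lambda)\,d\lambda\le2\eta^2+64\eta^2m\sum_{1\le g<m}\alpha(g)
\le C\eps^2mA_n\le Cv .
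\]
Next, apply \eqref{eq:thin} to each single function $h_a$, with $N=K=1$. This gives
$p(3\lambda)\le p(\lambda)^2+e(\lambda)$. By Lemma~\ref{lem:measure},
$p(\lambda)\le\min(1,Cv/\lambda^2)$, so $\int\lambda p(\lambda)^2d\lambda\le Cv$. Therefore
$\int\lambda p(\lambda)d\lambda=9\int\lambda p(3\lambda)d\lambda\le Cv$.

\emph{Step 3.} Let $r\ge1$ be an integer, $\theta=(2N)^{-1/r}$ and $K_i=N\theta^i$. We
always have $Z(\lambda)\le K_0$. If $\max_aR_a\ge3^r\lambda$, then
$Z(3^r\lambda)>K_r=1/2$. In that case, there is an $i$ with $0\le i<r$ such that
$Z(3^i\lambda)\le K_i$ and $Z(3^{i+1}\lambda)>\theta K_i$. By Markov's inequality and
\eqref{eq:thin},
\[
\Prob\bigl(\max_aR_a\ge3^r\lambda\bigr)\le\theta^{-1}\sum_{i=0}^{r-1}\bigl(p(3^i\lambda)+e(3^i\lambda)\bigr).
\]
Multiply by $\lambda$ and integrate. By \eqref{eq:integral},
$\E\max_aR_a^2\le C\,9^r(2N)^{1/r}v$. The choice $r=\lceil\sqrt{\log2N}\,\rceil$
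completes the proof, since $1+\log9<4$.
\end{proof}

\subsection{Empirical Processes}\label{ss:general}
Let $\cF$ be a class of measurable functions with $0\le f\le F$. A \emph{bracket}
$[l,u]$ is the set of functions lying between two measurable functions
$0\le l\le u\le F$. Its \emph{size} under a probability measure $Q$ is $Q((u-l)/F)$.
Let $N_Q(\eps)$ be the smallest number of brackets of size at most $\eps$ that cover
$\cF$. For $0<\eps\le1/2$, put $\eps_j=\eps^{2^j}$ and
\[
J_Q(\eps)=\sum_{j\ge0}\eps_j^{1/2}
\exp\Bigl(2\sqrt{\log\bigl(4N_Q(\eps_0)\cdots N_Q(\eps_{j+1})\bigr)}\Bigr).
\]

\begin{lemma}[One-Sided Chaining]\label{lem:chain}
Let $n$, $Q$ and $B$ be as in Lemma~\ref{lem:measure}, and suppose that
$J_Q(\eps)<\infty$. Fix a cover of $\cF$ by $N_Q(\eps)$ brackets of size at most $\eps$,
and assign to each $f\in\cF$ one of them, $[l_f,u_f]$, that contains it. Then there
is a random variable $W_B\ge0$ with $\E W_B^2\le CA_n|B|\,J_Q(\eps)^2$ such that
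\[
S_B(f-l_f)\ge-W_B\quad\text{and}\quad S_B(u_f-f)\ge-W_B\qquad\text{for all }f\in\cF .
\]
\end{lemma}

\begin{proof}
In the same way, assign to $f$ a bracket $[l_{f,j},u_{f,j}]$ from a minimal cover of
size $\eps_j$, with $[l_{f,0},u_{f,0}]=[l_f,u_f]$. Put $l_f^j=\max_{i\le j}l_{f,i}$ and
$u_f^j=\min_{i\le j}u_{f,i}$. Let $\mathcal H_j$ be the set of all functions
$l_f^{j+1}-l_f^j$ and $u_f^j-u_f^{j+1}$, for $f\in\cF$. It has at most
$2N_Q(\eps_0)\cdots N_Q(\eps_{j+1})$ elements. Each element $h$ lies between $0$ and
$u_{f,j}-l_{f,j}$ for some $f$, so $Q(h/F)\le\eps_j$. Define
\[
W_B=\sum_{j\ge0}\ \max_{h\in\mathcal H_j}R_B(h).
\]
The moment bound follows from Lemma~\ref{lem:drop} and Minkowski's inequality.
Since $S_Bh\ge-R_B(h)$ and $f-l_f^j\ge0$, telescoping gives
\[
S_B(f-l_f)\ge-W_B+S_B(f-l_f^j)\ge-W_B-2|B|(PF)\eps_j .
\]
Let $j\to\infty$. The proof for $u_f-f$ is the same.
\end{proof}

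The functions $f-l_f$ and $u_f-f$ add up to one of finitely many functions. A lower
bound for each is therefore an upper bound for the other. This is all that we need
for tightness.

\begin{theorem}[Donsker Theorem under Strong Mixing]\label{th:general}
Suppose that $A_\infty<\infty$ and that, for every probability measure $Q$ on $\X$,
\[
\log N_Q(\eps)=o\bigl(\log^2(1/\eps)\bigr)\qquad\text{as }\eps\to0 .
\]
Then $\G_n$ converges in distribution in $\ell^\infty(\cF)$ to a tight centered
Gaussian process $\G$ with covariance $\kappa$. The block bootstrap is consistent for
every admissible block length.
\end{theorem}

\begin{proof}
Let $Q$ be given by Lemma~\ref{lem:measure} with $n=\infty$, and write $N=N_Q$. For
small $\eps$, we have $\log N(\eps_i)\le\frac1{400}\log^2(1/\eps_i)$ for all $i$. Then
$\sum_{i\le j+1}\log N(\eps_i)\le\frac6{400}\log^2(1/\eps_j)$, and the $j$th term of
$J_Q(\eps)$ is at most $C\eps_j^{1/4}$. Hence
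\[
\omega(\eps):=\sqrt{A_\infty}\,J_Q(\eps)\longrightarrow0\qquad\text{as }\eps\to0 .
\]
Fix a small $\eps$ and brackets as in Lemma~\ref{lem:chain}. Let $\mathcal R$ be the set
of all functions $f-l_f$ and $u_f-f$.

\emph{Weak convergence.} By Lemma~\ref{lem:chain} and the remark before the theorem,
\[
\sup_{h\in\mathcal R}|\G_nh|\le\Delta_n:=n^{-1/2}W_{\{1,\dots,n\}}+\max_f|\G_n(u_f-l_f)| .
\]
The last maximum involves at most $N(\eps)$ variables. By Theorem~\ref{th:dmr} they
converge jointly to Gaussian variables, and by Lemma~\ref{lem:measure} their
variances are at most $CA_\infty\eps$. The expectation of the maximum thus has a limit,
which is at most $C\sqrt{A_\infty\eps\log2N(\eps)}\le C\omega(\eps)$. Therefore
\begin{equation}\label{eq:delta}
\limsup_{n\to\infty}\E\Delta_n\le C\omega(\eps).
\end{equation}
Partition $\cF$ according to the assigned bracket. The oscillation of $\G_n$ on each
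cell is at most $2\Delta_n$. Together with Theorem~\ref{th:dmr}, this proves weak
convergence to a tight limit \cite[Theorems~1.5.4 and~1.5.6]{vdvw}.

\emph{Marginals of the bootstrap.} This step is essentially the theorem of
Radulovi\'c \cite{radulovic}; we include the argument. Let $h$ be a linear combination
of measurable functions lying between $0$ and $F$. Put $Y_s=\ell^{-1/2}S_{I_s}h$ and
$\overline Y=n^{-1}\sum_sY_s$. Then
\[
\G_n^*h=L^{-1/2}\sum_{i\le L}(Y_{s_i}-\overline Y),\qquad
\overline Y=\sqrt{\ell/n}\;\G_nh\longrightarrow0\ \text{ in }L^2 .
\]
By Lemma~\ref{lem:measure}, $\E Y_s^2$ is bounded uniformly in $s$ and $n$. So
$\E(\G_n^*h)^2$ is bounded, and the $\ell-1$ blocks that wrap around contribute $o(1)$ in
$L^1$ to $n^{-1}\sum_sY_s^2$. The other $Y_s$ have the law of $\G_\ell h$. The variables
$(\G_\ell h)^2$, $\ell\ge1$, are uniformly integrable, because they converge in
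distribution together with their means.

For fixed $M$, Theorem~\ref{th:rio} bounds the variance of
$n^{-1}\sum_{s\le n-\ell+1}\min(Y_s^2,M)$ by $CM^2(\ell+\sum_j\alpha(j))/n$. This tends
to zero, by \eqref{eq:alphagamma}. Admissibility gives
$\E(\G_\ell h)^2\to\kappa(h,h)$ and $L\to\infty$. By uniform integrability, for every
$x>0$,
\[
\frac1n\sum_sY_s^2\longrightarrow\kappa(h,h),\qquad
\frac1n\sum_sY_s^2\,I(|Y_s|>x\sqrt L)\longrightarrow0\qquad\text{in }L^1 .
\]
Covariances converge by polarization. We apply the Lindeberg--Feller theorem
conditionally on $X$, along subsequences on which these limits hold almost surely.
It shows that, for any finite set of such functions, the conditional law of
$\G_n^*$ converges weakly, in probability, to the Gaussian law with covariance
$\kappa$.

\emph{Tightness of the bootstrap.} As in the proof of the multiplier inequality
\cite[Section~2.9]{vdvw}, we cut the weights into layers. Let
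$B_r=\{i\le n:w_i\ge r\}$. Since $\sum_iw_i=n'$,
\[
\G_n^*h=\frac1{\sqrt{n'}}\sum_{r\ge1}S_{B_r}h-\sqrt{\frac{n'}n}\;\G_nh .
\]
For every $h\in\mathcal R$, this is at least $-W^*$, where
$W^*=(n')^{-1/2}\sum_rW_{B_r}+\Delta_n$. The sets $B_r$ are independent of $X$. Each
$w_i$ is binomial with mean at most one, so $\E|B_r|\le n/r!$. Apply
Lemma~\ref{lem:chain} conditionally on the weights. As $n'\ge n/2$,
\[
\E W^*\le C\omega(\eps)\sum_{r\ge1}(r!)^{-1/2}+\E\Delta_n .
\]
As before,
\[
\sup_{h\in\mathcal R}|\G_n^*h|\le\Delta_n^*:=W^*+\max_f|\G_n^*(u_f-l_f)| .
\]
By the preceding step, the last maximum is bounded in $L^2$ and has the same limit
law as the corresponding maximum for $\G_n$. With \eqref{eq:delta}, this gives
$\limsup_n\E\Delta_n^*\le C\omega(\eps)$.

Finally, let $\pi$ map each $f$ to a fixed representative of its cell. The supremum
in \eqref{eq:BL} is at most
\[
2\E[\Delta_n^*\mid X]
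+\sup_H\bigl|\E[H(\G_n^*\circ\pi)\mid X]-\E H(\G\circ\pi)\bigr|
+\E\|\G-\G\circ\pi\|_\infty .
\]
The middle term involves finitely many functions, so it tends to zero in
probability. The last term is at most $C\omega(\eps)$, by \eqref{eq:delta} and the
portmanteau theorem. Letting $n\to\infty$ and then $\eps\to0$ proves \eqref{eq:BL}.
\end{proof}

\begin{example}[Distribution Functions]
Let $\X=\R^D$, $F=1$, and let $\cF$ consist of the indicators of lower orthants. A grid
of marginal quantiles of $Q$ gives $N_Q(\eps)\le(CD/\eps)^D$. Hence, in every
dimension, the empirical distribution function of a stationary sequence satisfies
Donsker's theorem under \eqref{eq:summable}, and its block bootstrap is consistent.
\end{example}

\subsection{Landscapes}\label{ss:apply}
We now let $X_i=\cP_i$ be a stationary sequence of diagrams, $F$ the radius, and
$\cF=\{f_{k,t}:k\in\Z^+,\,t\in\R\}$. We exclude the trivial case in which the diagrams
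are almost surely empty. Thus
$\G_nf_{k,t}=\sqrt n(\overline{\cL}_n(k,t)-\mu(k,t))$, and $\|\cdot\|_\infty$ is the
supremum over all $k$ and $t$. By continuity in $t$, the norms $\|\G_n\|_\infty$ and
$\|\G_n^*\|_\infty$ are measurable.

\begin{lemma}[Brackets for Landscapes]\label{lem:brackets}
For every probability measure $Q$ on diagrams and every $0<\eps\le1$, we have
$N_Q(\eps)\le27/\eps^2$.
\end{lemma}

\begin{proof}
For $t\in[-\infty,\infty]$, let $c_t=\max\{-F,\min(t,F)\}$, and put $f_{k,\pm\infty}=0$.
Landscapes are $1$-Lipschitz and vanish outside $(-F,F)$, so
$|f_{k,t}-f_{k,s}|\le c_t-c_s$ for $s\le t$. The function $t\mapsto Q(c_t/F)$ is
continuous and nondecreasing, with values in $[-1,1]$. We can therefore choose
$-\infty=t_0<\dots<t_m=\infty$, with $m\le\lceil8/\eps\rceil$, such that
$g_j=c_{t_{j+1}}-c_{t_j}$ satisfies $Q(g_j/F)\le\eps/4$.

For each $j<m$, the sequence $k\mapsto Q(f_{k,t_j}/F)$ is nonincreasing, with values in
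$[0,1]$. Split $\Z^+$ into at most $\lceil2/\eps\rceil$ intervals $I$, on each of which
it varies by at most $\eps/2$. For $k\in I$ and $t_j\le t\le t_{j+1}$, the function
$f_{k,t}$ lies between
\[
l=\max\Bigl\{0,\ \inf_{k'\in I}f_{k',t_j}-g_j\Bigr\}\qquad\text{and}\qquad
u=\min\Bigl\{F,\ \sup_{k'\in I}f_{k',t_j}+g_j\Bigr\}.
\]
By monotonicity in $k$, and dominated convergence if $I$ is infinite, this bracket has
size at most $\eps$. There are at most $(9/\eps)(3/\eps)$ brackets.
\end{proof}

\begin{theorem}[Weak Convergence of Dependent Landscapes]\label{th:weak}
Let $(\cP_i)$ be a stationary sequence of diagrams whose radius is square integrable.
\begin{enumerate}
\item[(i)] For every $n$, $\E\|\G_n\|_\infty^2\le CA_n$.
\item[(ii)] If $A_\infty<\infty$, then $\G_n$ converges in distribution in
$\ell^\infty(\Z^+\times\R)$ to a tight centered Gaussian process $\G$ with covariance
\[
\Cov\bigl(\G(k,t),\G(k',t')\bigr)=\sum_{j\in\Z}\Cov\bigl(\cL_0(k,t),\cL_j(k',t')\bigr),
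\]
and the block bootstrap is consistent for every admissible block length.
\end{enumerate}
In particular, for $T$-bounded diagrams, \eqref{eq:riskintro} always holds, and the
conclusions of (ii) hold whenever $\sum_j\alpha(j)<\infty$.
\end{theorem}

\begin{proof}
Part (ii) follows from Theorem~\ref{th:general} and Lemma~\ref{lem:brackets}. For (i),
take $Q$ from Lemma~\ref{lem:measure} for the given $n$, and let $B=\{1,\dots,n\}$ and
$\eps=1/2$. By Lemma~\ref{lem:brackets}, $N_Q(1/2)\le108$ and
$J_Q(1/2)\le\sum_j2^{-2^{j-1}}\exp(C2^{j/2})\le C$. Lemma~\ref{lem:chain} gives
\[
S_Bl_f-W_B\le S_Bf\le S_Bu_f+W_B ,\qquad \E W_B^2\le CnA_n .
\]
Each of the at most $216$ variables $S_Bl_f$ and $S_Bu_f$ has second moment at most
$CnA_n$, by Lemma~\ref{lem:measure}. This proves (i). For the last assertion, note that
$F\le T$ implies $\gamma_j\le T^2\alpha(j)$.
\end{proof}

Fix $0<\delta<1$, and let $q_\delta$ be the $(1-\delta)$-quantile of $\|\G_n^*\|_\infty$
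given the data. It can be computed to any accuracy by repeating the three steps of
Section~\ref{ss:block}.

\begin{theorem}[Confidence Band for All Levels]\label{th:band}
Suppose that $A_\infty<\infty$, that the block length is admissible, and that $\G$ is not
identically zero. Then
\[
\lim_{n\to\infty}\Prob\Bigl(|\overline{\cL}_n(k,t)-\mu(k,t)|\le\frac{q_\delta}{\sqrt n}
\ \text{ for all }k\in\Z^+,\ t\in\R\Bigr)=1-\delta .
\]
\end{theorem}

\begin{proof}
Let $\Psi(x)=\Prob(\|\G\|_\infty\le x)$. A tight centered Gaussian law gives positive mass
to every ball around the origin, and it is log-concave \cite{borell}. So $\log\Psi$ is
finite and concave on $(0,\infty)$. Some coordinate of $\G$ has positive variance, so
$\Psi(0)=0$ and $\Psi<1$ everywhere. It follows that $\Psi$ is continuous, and strictly
increasing on $[0,\infty)$. By consistency of the bootstrap,
$q_\delta\to\Psi^{-1}(1-\delta)$ in probability. Since $\|\G_n\|_\infty$ converges in
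distribution to $\|\G\|_\infty$, Slutsky's lemma completes the proof.
\end{proof}

For independent diagrams, $\G$ vanishes only if the landscape is almost surely constant,
and then the band has coverage one. Thus Theorem~\ref{th:source} follows from the case
of independent $T$-bounded diagrams, with $\ell=1$ and the processes restricted to $k=1$.

\begin{example}[Sliding Windows]
Let $(Z_i)$ be a bounded stationary time series in $\R^D$, with mixing coefficients
$\alpha_Z$. As in \cite{gidea}, let $\cP_i$ be the one-dimensional diagram of the Rips
filtration of $\{Z_i,\dots,Z_{i+w-1}\}$, for a fixed window $w$ (here $b$ denotes the larger
endpoint of a bar). The radius is bounded, and $\alpha(j)\le\alpha_Z(j-w+1)$ for $j\ge w$.
Hence $A_\infty<\infty$ whenever $\sum_j\alpha_Z(j)<\infty$.
\end{example}

\begin{example}[Evolving Fields]
Let $Z_i$ be jointly Gaussian, centered, continuous fields on a compact smooth manifold,
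with $\Cov(Z_i(x),Z_{i'}(y))=r(i-i')K(x,y)$. Let $\cP_i$ be the diagram of the superlevel
sets of $Z_i$, without its infinite bars. The radius is at most $\sup_x|Z_i(x)|$, so
$\tau(u)^2=O(\log(e/u))$. The normalized Karhunen--Lo\`eve coefficients of the fields are
independent copies of a scalar Gaussian sequence with covariance $r$. If $\rho(j)$ is the
maximal correlation between the past and the future of that sequence at lag $j$, then
$\alpha(j)\le\rho(j)$ by \cite{kolmogorov}. So $A_\infty<\infty$ when
$\sum_j\rho(j)\log(e/\rho(j))<\infty$. If $K$ has infinite rank and $r(j)\ne0$, the law of
large numbers for the coefficients shows that the law of $(Z_0,Z_j)$ is singular to the
product of its marginals. When this happens for infinitely many $j$, the fields are not
absolutely regular.
\end{example}

\subsection{Optimality}\label{ss:optimal}
Both parts of Theorem~\ref{th:weak} are sharp, for every mixing rate and every tail. For
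real sequences, the sharpness of the condition $A_\infty<\infty$ goes back to
\cite{dmr94,bradley}. The construction below uses the same mechanism, namely long runs
of a single value, and requires no regularity of the rate or the tail.

\begin{theorem}[Optimality]\label{th:optimal}
Let $1=a(0)\ge a(1)\ge\cdots$ tend to zero, and let $\bar\tau\colon(0,1)\to[0,\infty)$ be
nonincreasing and square integrable. Put $\bar\gamma_j=\int_0^{a(j)}\bar\tau^2$ and
$\bar A_n=\sum_{0\le j<n}\bar\gamma_j$. There is a stationary sequence of diagrams, each
with at most two points, such that $\alpha\le a$, $\tau\le\bar\tau$, and
\[
\E\|\G_n\|_\infty^2\ge c\bar A_n\qquad\text{for all }n .
\]
If $\bar A_\infty=\infty$, then no subsequence of $\G_n$ converges in distribution.
\end{theorem}

\begin{proof}
For $0<u<1$, let $r(u)=\#\{j\ge0:a(j)>u\}$. Then $1\le r(u)<\infty$, and $r(u)>j$ exactly
when $u<a(j)$. Let $(U_i)_{i\in\Z}$ be independent marks with density $1/(4r(u))$ on
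$(0,1)$ and the remaining mass at $1$. Let $(\sigma_i)$ be independent fair signs,
independent of the marks. If $U_i<1$, say that $i$ \emph{covers} the times
$i,\dots,i+r(U_i)-1$. If $U_i=1$, then $i$ covers nothing, and we set $r(1)=\bar\tau(1)=0$.
The expected number of indices with mark less than $u$ that cover a given time is $u/4$.

The \emph{owner} of a time $s$ is the index with the smallest mark among those that
cover $s$. If $s$ has no owner, let $\cP_s$ be empty. If its owner is $i$, let $\cP_s$
contain the point $(\bar\tau(U_i),-\bar\tau(U_i))$ once if $\sigma_i=1$ and twice if
$\sigma_i=-1$; a point on the diagonal is omitted. This sequence is stationary. Moreover,
$\Prob(F(\cP_0)>\bar\tau(u))\le u/4$, so $\tau\le\bar\tau$.

The diagrams at times $s\le0$ depend only on the indices $i\le0$. Those at times
$s\ge j\ge1$ agree with the diagrams built from the indices $i\ge1$ alone, unless some
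$i\le0$ covers $j$. Hence
\[
\alpha(j)\le\int_0^1\frac{(r(u)-j)_+}{4r(u)}\,du\le a(j).
\]

Let $\xi_s=\cL_s(1,0)-2\cL_s(2,0)$. This equals $\sigma_i\bar\tau(U_i)$ if $i$ owns $s$, and
$0$ if $s$ has no owner. It has mean zero, so $\Sigma_n=\xi_1+\dots+\xi_n$ satisfies
$|\Sigma_n|\le3\sqrt n\|\G_n\|_\infty$. Given that $i$ covers both $0$ and $j$, and given
its mark, the probability that no other index covers either time is at least $1/2$.
Thus, for $j\ge0$,
\[
\E\xi_0\xi_j\ge\frac12\int_0^1\frac{(r(u)-j)_+}{4r(u)}\,\bar\tau(u)^2du\ge\frac{\bar\gamma_{2j}}{16}.
\]
It follows that $\E\Sigma_n^2/n\ge\frac1{32}\sum_{0\le2j<n}\bar\gamma_{2j}\ge\bar A_n/64$,
which is the first claim.

Now suppose that $\bar A_\infty=\infty$. Let $N_i$ be the number of times owned by $i$, and
$N_{i,n}$ the number of those that lie in $[1,n]$. We have
$\E[N_0\mid U_0]\ge\frac34r(U_0)$, so
\[
\E\bigl[\bar\tau(U_0)^2N_0^2\bigr]\ge\frac9{64}\int_0^1r(u)\bar\tau(u)^2du=\frac9{64}\bar A_\infty=\infty .
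\]
Let $V_n=\sum_i\bar\tau(U_i)^2N_{i,n}^2$. For every integer $M$,
\[
V_n\ge\sum_{1\le i\le n-M}\bar\tau(U_i)^2N_i^2\,I(r(U_i)\le M).
\]
By the ergodic theorem and monotone convergence in $M$, we get $V_n/n\to\infty$ almost
surely. Given the marks, $\Sigma_n$ is a sum of independent signs with variance $V_n$.
The Paley--Zygmund inequality gives $\Prob(\Sigma_n^2\ge V_n/2)\ge1/12$. Therefore
$\liminf_n\Prob(\|\G_n\|_\infty>x)\ge1/12$ for every $x$, which proves the second claim.
\end{proof}

\subsection{Discussion}
Theorems~\ref{th:weak} and~\ref{th:optimal} together give a characterization. Weak
convergence of the landscape process holds for all stationary sequences with mixing
coefficients at most $a$ and tail at most $\bar\tau$ if and only if
$\sum_j\int_0^{a(j)}\bar\tau^2<\infty$, and in that case the block bootstrap is consistent.
This is a statement about classes of sequences. An individual sequence may mix slowly
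and still satisfy the central limit theorem.

Landscapes entered the positive results only through Lemma~\ref{lem:brackets}. The same
grid construction applies to any bounded summary that is monotone in a level and
uniformly Lipschitz in a parameter ranging over a cube. So Theorem~\ref{th:general} also
covers silhouettes of bounded diagrams \cite{silhouettes} and bounded multiparameter
landscapes on a box \cite{multi}.

Our results do not give a rate for the coverage error, and they do not say which block
length is best. Both questions call for quantitative assumptions on the tail of the
series $\sum_j\gamma_j$. It would also be interesting to know whether the threshold
$\log^2(1/\eps)$ in Theorem~\ref{th:general} can be raised.

\end{document}
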